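# Limits of Contravariance: Typical Hard Tasks Do Not Privilege Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contravariance theory proposes that hard tasks force minimal networks to share individual units, so that linear and unit-level comparisons agree. We prove that typical hard tasks do the opposite. Draw a polynomial task in dimension $d$ from an isotropic Gaussian law. Let any rotation-equivariant learning rule, with any architecture and unlimited computation, see it through an arbitrarily small fixed amount of noise. Then, apart from a space of task features of bounded dimension, no unit in any layer of the learned network is appreciably correlated with any unit of a second network, even one built with exact knowledge of the task. Both networks may have $\exp(d^c)$ units. Two consequences follow. First, ReLU or softplus solutions to one task can be almost minimal and weakly aligned at adjacent layers, yet share no axis. Second, making a task harder can destroy the privileged axes it had.

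## 1 Introduction

Task-optimized networks resemble brains, and each other, at two grains. Their layers are often linearly related, which is *weak alignment*. Sometimes their individual units also match, which is *strong alignment*, or the presence of privileged axes (Khosla et al., 2024). The contravariance principle of Cao and Yamins (2024) attributes such convergence to task difficulty.

Yamins and Nayebi (2026) gave the principle a mathematical form. Under usedness and regularity conditions, they show that weak alignment at adjacent layers forces strong alignment, and that agreement at the output propagates upstream. They infer that hard tasks are the cause of privileged axes, and that the choice of comparison metric matters little.

Their theorems describe networks of a fixed size whose disagreement tends to zero. The inference needs the other order of limits, because real learners have a small but fixed error and hard tasks require large networks. At a fixed small error, does a sufficiently hard task force shared units?

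We give a negative answer in three parts.

1. **The No-Axes Theorem.** On a typical task, no isotropic learning rule produces reproducible units, beyond a bounded number of features of the task itself. Depth, activation function and optimizer are otherwise arbitrary.
2. **The Weak–Strong Inequivalence Theorems.** A single typical task has a superpolynomial number of near-optimal solutions that are unaligned in this sense. With one hidden layer they can be almost minimal, weakly aligned on both sides of the nonlinearity, and without a single matched axis.
3. **The Reversal Theorem.** A random teacher network defines a harder task as it grows. Its axes cease to be privileged at the size where hardness reaches its maximal order, up to logarithmic factors.

These results do not contradict the theorems of Yamins and Nayebi, whose constants depend on the size of the problem. They show that the dependence cannot be removed: ***hardness and near-minimality do not suffice for privileged axes.***

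\* \* \*

Earlier dissociations between function and representation use exact symmetries: of linear networks (Braun et al., 2025), of redundant units (Theiss et al., 2026), or of the stimuli (Pashakhanloo and Zavatone-Veth, 2026). Minimality and genericity are meant to exclude such examples. We use neither redundant units nor any symmetry of the individual task.

The closest mathematical precedent is disorder chaos in spin glasses, where a small perturbation decorrelates ground states or Gibbs samples (Chatterjee, 2014; Chen et al., 2015; Eldan, 2020). Our passage from chaos to many near-optima is Chatterjee's. Those results analyze a particular optimization or sampling problem. Ours derives chaos from equivariance alone, for every rule, and for long lists of arbitrary functions. To our knowledge this is new, and it lets us treat optimal deep networks without knowing what they look like. The proof uses the tensor-network expansion of equivariant polynomials, as in Kunisky et al. (2024), and a cut estimate of the kind known for random tensor networks (Hastings, 2017).

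## 2 No Reproducible Axes

> **Intuition.** Only low-degree functions of a task survive noise. A low-degree function that respects rotations can single out a large subspace of features, but it cannot single out a basis of that subspace.

Inputs $x$ are uniform on the sphere $\Omega$ of radius $\sqrt d$ in $\mathbb R^d$. Inner products and norms of functions are those of $L^2(\Omega)=\bigoplus_{s\ge0}H_s$, where $H_s$ is the space of spherical harmonics of degree $s$. A matrix $R\in O(d)$, which we call a rotation, acts by $(Rg)(x)=g(R^{-1}x)$. We fix a degree $k$ and write $N=\dim H_k=\Theta(d^k)$.

**Definition 1 (Gaussian task).** Let $\lambda_1,\dots,\lambda_k\ge0$ sum to one. A *Gaussian task* is $f=\sum_j(\lambda_j/\dim H_j)^{1/2}g_j$, where the $g_j$ are independent standard Gaussian vectors in $H_j$. It is *even* if $\lambda_j=0$ for odd $j$, and *pure* if $\lambda_k=1$. A *$\rho$-noisy copy* is $\tilde f=\rho f+\sqrt{1-\rho^2}\,f'$, where $f'$ is an independent copy of $f$.

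This is the maximum-entropy law with the given power spectrum, which is our meaning of "typical."

**Definition 2 (Networks and learning rules).** A *network* $A$ is an output $y_A\in L^2(\Omega)$ together with a finite list of *units*. Units are arbitrary nonconstant functions in $L^2(\Omega)$, centered and normalized so that $\langle a,b\rangle$ is their correlation. A *learning rule* is a measurable, possibly randomized map $f\mapsto A(f)$. It is *isotropic* if $A(Rf)$ and $R\,A(f)$ have the same law for all $f$ and $R$.

The list may contain every preactivation and activation of every layer. Gradient descent with a fully connected, Gaussian-initialized first layer is isotropic, whatever follows that layer (cf. Ng, 2004). So is global optimization under a rotation-invariant budget, with ties broken symmetrically.

**Theorem 1 (No reproducible axes).** *Fix $k$ and $\rho,\theta\in(0,1)$. There are $K,c>0$, depending only on these, such that the following holds for large $d$. Each Gaussian task $f$ has a subspace $\mathcal I(f)\subset L^2(\Omega)$ of dimension at most $K$, with orthogonal projection $\Pi$. For every isotropic rule using at most $e^{d^c}$ units, with probability at least $1-e^{-d^c}$ over $f$, every network $B$ with at most $e^{d^c}$ units satisfies*

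$$
\Pr\Big[\max_{a\in A(\tilde f),\ b\in B}\big|\langle a,b\rangle-\langle\Pi a,\Pi b\rangle\big|>\theta\ \Big|\ f\Big]\le e^{-d^c}.
$$

*If the task is even, then $\mathcal I(f)$ contains only even functions, so $\Pi a=0$ for every first-layer preactivation $a$.*

We say that $A$ and $B$ are *$\theta$-unaligned* when the displayed maximum is at most $\theta$. The network $B$ may depend on the exact task and on $A$'s learning rule. It lacks only $A$'s noise and random seed.

In a $\theta$-unaligned pair, a unit with a partner at correlation $1-\theta$ or more has $\|\Pi a\|\ge1-2\theta$, so it lies within $2\sqrt\theta$ of $\mathcal I(f)$. The well-matched units of all layers together therefore form a bounded number of clusters of near-duplicates, however large the networks are.

Each qualification in the theorem is needed in some form. Without noise, a deterministic rule repeats itself. Two accurate networks share the feature $f$, so some subspace must be set aside. A list of $e^{O(d)}$ directions approximates every direction, so size must be limited.

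The theorem also covers ordinary training on examples.

**Corollary 1 (Training on samples).** *Let $f$ be pure, and fix $\sigma>0$ and $\Lambda\ge2$. Train $A$ by any rotation-equivariant algorithm on at most $\Lambda N$ independent examples $(x_i,f(x_i)+\sigma\xi_i)$, with $\xi_i$ standard normal. Then the conclusion of Theorem 1 holds for $A$, under the same size limits, with both failure probabilities $o(1)$ and with $K,c$ depending on $k,\sigma,\Lambda,\theta$.*

The proofs are in Appendices A.1–A.5. They show that the $r$th moment of $\langle a,(1-\Pi)b\rangle$ is exponentially small for $r\approx d^c$, which permits a union bound over all pairs of units.

**Key implication for NeuroAI:** ***on a typical task, knowing the task and an isotropic learning rule exactly does not let one predict the learner's individual units.***

## 3 Weak–Strong Inequivalence

> **Intuition.** An optimal solution to a slightly perturbed task is almost optimal for the original task. By Theorem 1 it has new units, and each fresh perturbation supplies another such solution.

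Write $L_f(A)=\|y_A-f\|$ for the loss. In this section all networks are judged on the same noiseless task.

**Theorem 2 (Unaligned near-optima).** *Fix $k$ and $\delta,\theta\in(0,1)$, and take $c$ and $\mathcal I(f)$ from Theorem 1 with $\rho=1-\delta^2/200$. Let $\mathcal N$ be a nonempty class of networks, closed under rotations, each with at most $e^{d^c}$ units. For large $d$, with probability at least $1-2e^{-d^c}$ over the Gaussian task $f$, every network $B$ with at most $e^{d^c}$ units is $\theta$-unaligned with some $A\in\mathcal N$ satisfying*

$$L_f(A)\le\inf_{A'\in\mathcal N}L_f(A')+\delta .$$

For example, $\mathcal N$ can be any fully connected architecture, with or without a weight-norm budget, and $B$ can be its exact optimum.

We now specialize to the setting of the weak–strong equivalence theorems. Consider networks $y=b_0+\sum_{j\le m}v_j\varphi(z_j)$ with $z=Wx+b$, where $\varphi$ is ReLU or softplus and the weights are unrestricted. The axes are the preactivations $z_j$. Following Yamins and Nayebi, we measure hardness by an axis budget: $m(\varepsilon)$ is the least width that reaches loss at most $\varepsilon$.

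**Theorem 3 (Weak–strong inequivalence).** *Let $f$ be a pure Gaussian task of even degree $k\ge4$, and fix $\eta,\theta\in(0,1)$. There is $c>0$ such that the following hold with probability tending to one as $d\to\infty$.*

*(i) The task is hard. For all $\varepsilon\in(0,\frac12]$ we have $c_kd^{k-1}\le m(\varepsilon)\le C_k\varepsilon^{-2}d^{k-1}$. The upper bound holds for every task in $H_k$ of norm at most $2$.*

*(ii) For all $\varepsilon\in(0,\frac12]$ outside a set of measure at most $\eta$, there are at least $e^{d^c}$ networks with loss at most $\varepsilon$ and a common width at most $(1+\eta)m(\varepsilon)$, such that any two of them satisfy:*

- *$z^B=E(z^A)$ exactly, for an invertible affine map $E$;*
- *$\|y_A-y_B\|\le2\varepsilon$;*
- *$|\operatorname{corr}(z^A_i,z^B_j)|\le\theta$ for all $i,j$.*

The soft weak–strong theorem of Yamins and Nayebi bounds the fraction of matched axes below by $m(\varepsilon)/\text{width}$, minus a term in the two adjacent weak errors. Here that ratio is arbitrarily near one, the first weak error is zero, and the second is arbitrarily small. Yet the fraction of axes matched at correlation above $\theta$ is zero. So no bound of that form has an error term that vanishes with the weak errors uniformly in $d$.

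**Key implication for NeuroAI:** ***the metric matters, even for almost minimal solutions to tasks of maximal hardness for their degree.***

## 4 Reversal of Contravariance

> **Intuition.** A small teacher network gives its task an unusually cheap description, and economical solutions must use it. A large teacher gives a harder task with no such description.

One might suspect that isotropy of the task distribution is enough to explain these results. It is not, as the following isotropic family shows.

Fix an even $k\ge4$. For a unit vector $w$, let $\psi_w\in H_k$ be the degree-$k$ Gegenbauer polynomial in $\langle w,x\rangle/\sqrt d$, normalized to $\|\psi_w\|=1$. A teacher with $M$ units defines the task

$$f_M=M^{-1/2}\sum_{i\le M}s_i\psi_{u_i},$$

with independent uniform signs $s_i$ and directions $u_i$. A student $y=\sum_jv_j\psi_{w_j}$ may have any width, and its *cost* is $\sum_j|v_j|$. Call it a *solution* if its loss is at most $\varepsilon$. The hardness $\mathcal E(\varepsilon)$ is the infimum of the costs of solutions. Every task in $H_k$ of bounded norm has hardness $O(d^{(k-1)/2})$, by (4) below.

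**Theorem 4 (Reversal).** *Fix $\varepsilon,\eta,\theta\in(0,1)$. There is $c>0$ such that each of the following holds with probability tending to one.*

*(i) If $M\le d^{k-1}/(\log d)^{2k+2}$, then $\mathcal E(\varepsilon)=(1-\varepsilon+o(1))\sqrt M$. Every solution of cost at most $(1+\eta)\mathcal E(\varepsilon)$ spends a share at least $1-\frac{\eta}{1-\theta}-o(1)$ of its cost on units with $\max_i|\langle w_j,u_i\rangle|>\theta$.*

*(ii) If $M/d^{k-1}\to\infty$, then $\mathcal E(\varepsilon)=\Theta(d^{(k-1)/2})$. For every list of at most $e^{d^c}$ directions, some solution of cost at most $(1+\eta)\mathcal E(\varepsilon)$ has $|\langle w_j,u\rangle|\le\theta$ for all $j$ and all listed $u$.*

The contribution here is part (ii). Part (i) is a routine dual-certificate argument, of the kind used for overcomplete tensor decomposition (Kivva and Potechin, 2020). We include it to show that the range in (ii) is sharp up to logarithms.

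**Key implication for NeuroAI:** in this family, ***axes are privileged while the task is much cheaper to solve than a typical task of the same spectrum, and are lost when that advantage ends.***

## 5 Discussion

**Observed privileged axes.** Gabor-like filters do recur across networks and brains. Our hypotheses fail there in several ways: natural stimuli are not isotropic, natural tasks are not Gaussian, and convolutional wiring prefers certain coordinates. The theorems show that an explanation of such axes must use some structure beyond difficulty and economy.

**Several outputs.** The proof of Theorem 1 needs only that the task be an equivariant linear image of boundedly many Gaussian tensors of bounded order. Its main conclusion therefore holds for any fixed number of outputs. It also holds for $d$ outputs if the rule is equivariant under simultaneous rotation of inputs and outputs.

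**Limitations.** The results are asymptotic, and the constants we obtain are poor. The noise and the excess over minimality are arbitrarily small, but fixed as $d$ grows. We make no claim that exact optima are non-unique.

**Future Work.**

1. *The noise scale.* How fast may $1-\rho$ vanish with $d$ in Theorem 1?
2. *Natural stimuli.* Does the theorem persist within broad bands of nearly equal input variance? One could test this by comparing unit-level alignment on a real task with alignment on Gaussian surrogate labels of the same spectrum.

## A Appendix

Sections A.2 and A.3 treat the low harmonic components of a unit, and A.4 treats the high ones. Sections A.5–A.7 prove the theorems. Throughout, $d$ is large and $C$ denotes constants depending only on $k$.

### A.1 Common setup

Identify $H_s$ with the traceless symmetric tensors in $(\mathbb R^d)^{\otimes s}$ by an equivariant isometry. Let $T=(T_1,\dots,T_q)$ be tensors with independent standard normal entries, one of order $j$ for each $j$ with $\lambda_j>0$. Projecting onto the spaces $H_j$ and rescaling gives the Gaussian task as an equivariant linear function $f(T)$. A map $P$ is *equivariant* if $P(RT)=RP(T)$ for all $R\in O(d)$.

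We use four standard facts. For the first two see Janson (1997).

**(F1)** A square-integrable, Hilbert-space-valued function of a standard Gaussian vector $T$ has an orthogonal Hermite expansion $\sum_jF_j$. Here $F_j=\langle A_j,{:}T^{\otimes j}{:}\rangle$, the colons denote the Wick power, $A_j$ is symmetric in its $j$ input slots, and $\mathbb E\|F_j\|^2=j!\|A_j\|^2$. Averaging over $\rho$-noise multiplies $F_j$ by $\rho^j$. If the function is equivariant, each $A_j$ is invariant.

**(F2)** A Hilbert-space-valued polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^p}\le p^{j/2}\|P\|_{L^2}$ for $p\ge2$.

**(F3)** The $O(d)$-invariant tensors of order $n$ are spanned by the tensors $e_\pi=d^{-n/4}\prod_{\{u,v\}\in\pi}\delta_{i_ui_v}$, where $\pi$ ranges over perfect matchings of the $n$ indices (Goodman and Wallach, 2009). There are none for odd $n$.

**(F4)** If $F$ is $L$-Lipschitz on $SO(m)$ in the Frobenius metric, then under Haar measure $\Pr[|F-\mathbb EF|>t]\le2e^{-(m-2)t^2/(24L^2)}$ (Meckes, 2019, Theorem 5.17).

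### A.2 Diagrams

Fix $s,D\ge1$, and write $T=D^{-1/2}(G^1+\dots+G^D)$, where the $G^i$ are independent and distributed as $T$. For distinct labels $i_1,\dots,i_j$,

$$\mathbb E[G^{i_1}\otimes\dots\otimes G^{i_j}\mid T]=D^{-j/2}\,{:}T^{\otimes j}{:}.\tag{1}$$

To see this, put $v=D^{-1/2}\sum_iv_i$ and compare multilinear terms in the identity $\mathbb E[\prod_ie^{\langle v_i,G^i\rangle-|v_i|^2/2}\mid T]=e^{\langle v,T\rangle-|v|^2/2}$.

**Definition 3 (Diagram).** A *diagram* $\Gamma$ is a multigraph with two kinds of vertex. A *node* has a label $i\le D$ and a type $a\le q$, and has one leg for each index of $G^i_a$. Different nodes have different labels. A *terminal* has $s$ legs. The edge set $E$ is a perfect matching of all legs.

A diagram with $t$ terminals defines a tensor $Z_\Gamma\in((\mathbb R^d)^{\otimes s})^{\otimes t}$. Given indices on the terminal legs, sum the product of the node entries over all consistent assignments of indices to edges, and multiply by $d^{-|E|/2}$.

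Distinct index assignments contribute orthonormal terms, so $\mathbb E\|Z_\Gamma\|^2=1$. Also, $Z_\Gamma$ is the tensor product of the tensors of its connected components.

We need to estimate contractions of four copies of $Z_\Gamma$. Each copy is built from a family distributed as $(G^i)_i$. The four families are jointly Gaussian, and the cross-covariance of any two members is $\kappa\,\mathrm{Id}$ for some $|\kappa|\le1$. At each terminal, we split the four copies into two pairs and contract each pair.

If $\Gamma$ has $j$ nodes, Wick's formula writes the expected contraction as a sum over at most $(4j)^{2j}$ pairings of the nodes, with $0^0=1$. A term vanishes if it pairs two nodes of the same copy or of different types. In any other term, each vertex of each copy is joined to a different copy, its *partner copy*. Call an edge of a copy *broken* if its two ends have different partner copies.

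**Lemma 1 (Broken edges).** *A Wick term with $\beta$ broken edges has absolute value at most $d^{-\lceil\beta/6\rceil}$.*

*Proof.* The contractions join the $4|E|$ edges into closed loops, and the term is at most $d^{\,\#\text{loops}-2|E|}$ in absolute value. Consecutive edges of a loop lie in different copies. So every loop has length at least two, and a loop of length two contains no broken edge. The number of loops is therefore an integer at most $(4|E|-\beta)/2+\beta/3=2|E|-\beta/6$. ∎

**Lemma 2 (Connected diagrams).** *Let $\Gamma$ be connected, with $j$ nodes and $t$ terminals, and let $p\ge\max(j,2)$. Let $g\in(\mathbb R^d)^{\otimes s}$ be any measurable function of $T$ with $\|g\|\le1$, and put $X=\langle Z_\Gamma,g^{\otimes t}\rangle$. Then $\|X\|_{L^p}\le(2p)^{2j}$. Moreover,*

$$\|X\|_{L^p}\le2(2p)^{2j}d^{-t/18}$$

*if either (a) $t\ge2$, or (b) $t=1$ and $g\perp\mathbb E[Z_\Gamma\mid T]$.*

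*Proof.* The first bound follows from $|X|\le\|Z_\Gamma\|$ and (F2).

(a) Put $u=\lfloor t/2\rfloor\ge t/3$. Join $2u$ terminals in pairs by $u$ paths, choosing the pairing and paths of least total length. These paths are edge-disjoint, since two paths sharing an edge could be re-paired and shortened.

Call one end of each path *right*, and all other terminals *left*. Flatten $Z_\Gamma$ into a matrix $W$ along this division. Then $|X|\le\|W\|_{\rm op}\le\|WW^\top\|_F^{1/2}$.

The quantity $\|WW^\top\|_F^2=\operatorname{tr}(WW^\top WW^\top)$ is a four-copy contraction, with splitting $\{12\mid34\}$ at right terminals and $\{14\mid23\}$ at left terminals. In each copy, the two ends of each path have different partner copies, so the path contains a broken edge. Thus $\beta\ge4u$, and Lemma 1 gives

$$\mathbb E\|WW^\top\|_F^2\le(4j)^{2j}d^{-2u/3}.$$

Apply (F2) to $WW^\top$, which has degree $2j$. This yields $\|X\|_{L^p}\le(4jp)^{j/2}d^{-u/6}$, which suffices.

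(b) Let $Z,Z'$ be copies of $Z_\Gamma$ that are conditionally independent given $T$. Their underlying tensors have cross-covariance $D^{-1}\mathrm{Id}$. Expand $\mathbb E\langle Z,Z'\rangle^2$ using the four copies $Z,Z',Z,Z'$ and the splitting $\{12\mid34\}$.

The pairings that stay within $\{1,2\}$ and $\{3,4\}$ sum to $(\mathbb E\langle Z,Z'\rangle)^2$. In any other nonzero term, some node has a different partner copy from the terminal of its own copy. Since $\Gamma$ is connected, some edge is broken. Hence

$$\operatorname{Var}\langle Z,Z'\rangle\le v:=(4j)^{2j}/d .$$

Let $\Sigma=\operatorname{Cov}(Z\mid T)$, and take four conditionally independent copies $Z^1,\dots,Z^4$. Then

$$4\,\mathbb E\|\Sigma\|_F^2=\mathbb E\langle Z^1-Z^2,Z^3-Z^4\rangle^2\le16v,$$

because the four inner products have the same mean, which cancels.

The orthogonality hypothesis gives $\mathbb E[X^2\mid T]=\langle g,\Sigma g\rangle\le\|\Sigma\|_F$. Given $T$, the variable $X$ is a Gaussian polynomial of degree at most $j$. Also, $\Sigma$ is a polynomial in $T$ of degree at most $2j$. Using (F2) twice,

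$$\|X\|_{L^p}\le p^{j/2}\|\Sigma\|_{L^p}^{1/2}\le p^{j}(4v)^{1/4}=\sqrt2\,p^j(4j)^{j/2}d^{-1/4}.$$

This implies the claim. ∎

### A.3 Low harmonic components

Fix $\ell\ge1$ and $r\ge2$. Put $D=\ell r$ and $n=(k\ell+s)r$. Define

$$\mathcal J_s(T)=\operatorname{span}\{\mathbb E[Z_\Gamma\mid T]:\Gamma\text{ has one terminal and at most }2\ell\text{ nodes}\}.$$

By (1), these vectors do not depend on the node labels. So $\dim\mathcal J_s(T)$ is bounded in terms of $k,q,\ell,s$. For an even task and odd $s$, the number of legs would be odd, so $\mathcal J_s(T)=0$.

**Proposition 1.** *Suppose $n^2\le d$. There is a function $\Delta_s(T)\ge0$ with*

$$\mathbb E\Delta_s\le(2qn)^{5n}d^{-r/36}$$

*and the following property. Let $P$ be any equivariant polynomial of degree at most $D$, with values in $((\mathbb R^d)^{\otimes s})^{\otimes r}$ and $\mathbb E\|P\|^2\le1$. Then $|\langle P(T),g^{\otimes r}\rangle|\le\Delta_s(T)$ for all $T$ and all $g\perp\mathcal J_s(T)$ with $\|g\|\le1$.*

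*Proof.* By (F1) and (1),

$$P(T)=\sum_{j\le D}D^{j/2}\,\mathbb E[\langle A_j,G^1\otimes\dots\otimes G^j\rangle\mid T].$$

Split $A_j$ according to the types of its $j$ input slots. Each block is an invariant tensor of norm at most one and of some order $n'\le n$. By (F3) it is a combination of the tensors $e_\pi$.

The Gram matrix of the $e_\pi$ has unit diagonal and nonnegative entries. Its row sums are $\prod_{0\le i<n'/2}(1+2i/d)\le e^{1/4}<3/2$. Its eigenvalues are therefore at least $1/2$, so each coefficient in the combination is at most $\sqrt2$ in absolute value. Consequently

$$P(T)=\sum_\Gamma c_\Gamma\,\mathbb E[Z_\Gamma\mid T],\qquad|c_\Gamma|\le\sqrt2\,D^{D/2}.$$

The sum runs over diagrams with $r$ terminals and node labels $1,\dots,j$, for $0\le j\le D$. There are at most $(D+1)q^Dn^{n/2}$ of them. Set

$$\Delta_s(T)=\sqrt2\,D^{D/2}\sum_\Gamma\ \sup_{g\perp\mathcal J_s(T),\ \|g\|\le1}\big|\langle\mathbb E[Z_\Gamma\mid T],g^{\otimes r}\rangle\big|.$$

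It remains to bound its mean. Fix $\Gamma$ and a measurable maximizer $g(T)$. By Jensen's inequality, the expected supremum is at most $\mathbb E|\langle Z_\Gamma,g^{\otimes r}\rangle|$. This inner product factors over at most $D+r\le n$ connected components. Apply Hölder's inequality and Lemma 2 with $p=n$.

Fewer than $r/2$ components have more than $2\ell$ nodes. So at least $r/2$ terminals either share a component with another terminal, or lie alone in a component with at most $2\ell$ nodes. Case (a) covers the first kind. Case (b) covers the second, because $g\perp\mathcal J_s(T)$. Hence

$$\mathbb E|\langle Z_\Gamma,g^{\otimes r}\rangle|\le2^r(2n)^{2D}d^{-r/36}.$$

Summing over $\Gamma$ and using $D,r\le n$ completes the proof. ∎

### A.4 High harmonic components

Units need not be smooth, so we need a bound that is uniform over all large harmonic degrees. Write $H_{>S}=\bigoplus_{s>S}H_s$ and $d'=\lfloor d/4\rfloor$. Let $U\in SO(d)$ and $R\in SO(d')$ be independent and Haar distributed, with $R$ acting on the first $d'$ coordinates. Then $V=URU^{-1}$ is a random rotation of a random $d'$-dimensional subspace.

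**Lemma 3 (High harmonics decorrelate).** *For every $\zeta>0$ there are $S,c'>0$ such that, for large $d$ and all $g\in H_{>S}$ with $\|g\|\le1$,*

$$\Pr[|\langle g,Vg\rangle|>\zeta]\le e^{-c'd^{1/3}}.$$

*Proof.* Put $s_*=\lfloor d^{1/3}\rfloor$ and $h=U^{-1}g$. As a representation of $SO(d')$, the space $L^2(\Omega)$ is a sum of copies of the spherical harmonics in $d'$ variables. Let $Q$ project onto the invariant functions. Write $h=Qh+h_1+h_2$, where $h_1$ collects the degrees $1,\dots,s_*$ in those variables and $h_2$ the higher ones. Then

$$\langle g,Vg\rangle=\|Qh\|^2+\langle h_1,Rh_1\rangle+\langle h_2,Rh_2\rangle .$$

We show that each term exceeds $\zeta/3$ in absolute value with probability $e^{-\Omega(d^{1/3})}$.

Fix $U$. The second term has mean zero and is $s_*$-Lipschitz in $R$, since $\|R^{\otimes s}-R'^{\otimes s}\|_{\rm op}\le s\|R-R'\|_{\rm op}$. So (F4) applies. By Schur orthogonality, the third term has second moment at most the reciprocal of the least dimension of a constituent of $h_2$. That dimension exceeds $2^{s_*}$, so Chebyshev's inequality applies.

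For the first term, Schur's lemma gives $\mathbb E\|QU^{-1}g\|^2=\sum_s\beta_s\|g_s\|^2$, where $g_s$ is the component in $H_s$ and $\beta_s=\dim(QH_s)/\dim H_s$. On the sphere, the invariant polynomials are the polynomials in the last $d-d'$ coordinates. Thus $\dim QH_s=\binom{s+d-d'-1}{s}$, while $\dim H_s\ge\binom{s+d-2}{s}$. Therefore

$$\beta_s\le\prod_{i=1}^s\Big(1-\frac{d'-1}{d-2+i}\Big)\le(4/5)^{\min(s,s_*)}.$$

Split $g=g'+g''$ into degrees at most $s_*$ and above $s_*$. Markov's inequality handles $\|QU^{-1}g''\|^2$. The function $U\mapsto\|QU^{-1}g'\|$ is $s_*$-Lipschitz, and its mean is at most $(4/5)^{S/2}$. Choose $S$ so that this is below $\sqrt\zeta/10$, and apply (F4). ∎

**Proposition 2.** *For every $\alpha\in(0,1)$ there is $S$ such that the following holds for large $d$. Let $1\le r\le d^{1/4}$ and $kD\le d/2$. Every equivariant polynomial $P$ of degree at most $D$ with values in $H_{>S}^{\otimes r}$ satisfies*

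$$|\langle P(T),g^{\otimes r}\rangle|\le2^{kD/2}\alpha^r\|P(T)\|\qquad\text{for all }g\in H_{>S},\ \|g\|\le1 .$$

*Proof.* On any representation, the operator $\mathcal A=\mathbb E[V]$ is an average of orthogonal projections. It is positive semidefinite, preserves invariant subspaces, and commutes with equivariant linear maps.

We first show that $\mathcal A\succeq2^{-\nu}\mathrm{Id}$ on $(\mathbb R^d)^{\otimes\nu}$ for $\nu\le d/2$. Given the rotated subspace $E$, the projection being averaged dominates the projection onto $(E^\perp)^{\otimes\nu}$. Generate $E$ by choosing a random orthonormal basis and then a random $d'$-subset of it. A tensor product of $\nu$ basis vectors avoids this subset with probability at least $\prod_{0\le i<\nu}(1-d'/(d-i))\ge2^{-\nu}$. This proves the claim.

The values of $P$ lie in an invariant subspace $\mathcal W$ that is an equivariant image of a finite sum of spaces $(\mathbb R^d)^{\otimes\nu}$ with $\nu\le kD$. So $\mathcal A\succeq2^{-kD}\mathrm{Id}$ on $\mathcal W$. The projection of $g^{\otimes r}$ onto $\mathcal W$ therefore has squared norm at most

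$$2^{kD}\langle g^{\otimes r},\mathcal Ag^{\otimes r}\rangle=2^{kD}\,\mathbb E\langle g,Vg\rangle^r\le2^{kD}\big(\zeta^r+e^{-c'd^{1/3}}\big).$$

Take $\zeta=\alpha^2/2$ in Lemma 3. Since $r\le d^{1/4}$, the bracket is at most $\alpha^{2r}$ for large $d$. Cauchy–Schwarz finishes the proof. ∎

### A.5 No reproducible axes

**Proof of Theorem 1.**

*Step 1: parameters.* Put $\kappa=e^{-7}$. Choose $\ell_0$ with $\rho^{\ell_0}\le\kappa\theta/2$, and then $\alpha$ with $2^{k\ell_0/2}\alpha\le\kappa\theta/2$. Take $S$ from Proposition 2. Choose $\ell$ with $\rho^\ell\le\kappa\theta/(2S)$.

Set $c=1/(400(k\ell+S))$, and let $r$ be the least even integer that is at least $d^c$. For large $d$, Proposition 1 applies to every $s\le S$ and gives $\mathbb E\Delta_s\le d^{-r/72}$.

*Step 2: the subspace.* The vector $T$ consists of $f$ and an independent Gaussian component, which the map $T\mapsto f$ discards. By Fubini's theorem we can fix that component so that $\sum_{s\le S}\mathbb E_f\Delta_s\le Sd^{-r/72}$. This choice involves no learning rule, and it makes $\mathcal J_s$ and $\Delta_s$ functions of $f$.

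Let $\mathcal I_s(f)$ be the projection of $\mathcal J_s$ onto $H_s$, and put $\mathcal I(f)=\bigoplus_{1\le s\le S}\mathcal I_s(f)$. Its dimension is bounded, and for even tasks only even $s$ contribute. A vector of $H_s$ orthogonal to $\mathcal I_s(f)$ is orthogonal to $\mathcal J_s$.

*Step 3: moments.* Pad the rule's list with zeros to length $m=\lfloor e^{d^c}\rfloor$, and let $a$ be a uniformly random entry. Let $F(f)$ be the expectation of $a_s^{\otimes r}$ when the rule is run on $f$. Then $\|F\|\le1$, and $F$ is equivariant because the rule is isotropic.

Now run the rule on $\tilde f$, and put $F_\rho(f)=\mathbb E[F(\tilde f)\mid f]$. Let $P$ be the Hermite truncation of $F_\rho$ at degree $\ell r$. By (F1), $P$ is equivariant, $\mathbb E\|P\|^2\le1$, and $\mathbb E\|F_\rho-P\|\le\rho^{\ell r}$.

We have $\mathbb E[\langle a,g\rangle^r\mid f]=\langle F_\rho(f),g^{\otimes r}\rangle$ for $g\in H_s$. Applying Proposition 1 to $P(f(T))$ gives

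$$\mathbb E_f\sup_{g\in H_s,\ g\perp\mathcal I_s(f),\ \|g\|\le1}\mathbb E[\langle a,g\rangle^r\mid f]\le\mathbb E_f\Delta_s+\rho^{\ell r}.\tag{2}$$

Repeat the argument for the component of $a$ in $H_{>S}$, truncating at degree $\ell_0r$ and using Proposition 2:

$$\mathbb E_f\sup_{g\in H_{>S},\ \|g\|\le1}\mathbb E[\langle a,g\rangle^r\mid f]\le2(\kappa\theta/2)^r.\tag{3}$$

*Step 4: the union bound.* Let $\chi(f)$ be the supremum, over centered unit vectors $b$, of $\Pr[|\langle a,(1-\Pi)b\rangle|>\theta\mid f]$. If this inner product exceeds $\theta$, then some degree $s\le S$ contributes more than $\theta/(2S)$, or $H_{>S}$ contributes more than $\theta/2$. Markov's inequality with (2) and (3) gives

$$\mathbb E\chi\le(2S+2)\kappa^r\le e^{-6r}.$$

So $\chi(f)\le e^{-5r}$ with probability at least $1-e^{-r}$. For such $f$ and any $B$, the expected number of pairs with $|\langle a,(1-\Pi)b\rangle|>\theta$ is at most $m^2\chi(f)\le e^{-3r}$. Finally, $\langle a,(1-\Pi)b\rangle=\langle a,b\rangle-\langle\Pi a,\Pi b\rangle$. ∎

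**Proof of Corollary 1.** We may supply $n=\lceil\Lambda N\rceil$ examples, since extra ones can be ignored. Let $\Phi\in\mathbb R^{n\times N}$ evaluate an orthonormal basis of $H_k$ at the inputs.

Its rows are independent and centered, with identity covariance and squared norm $N$. Their unit marginals have fourth moment at most $C$, by (F2) and homogeneity. For $n\ge2N$ such rows, the main theorem of Tikhomirov (2018) implies that $\|\Phi\|_{\rm op}^2\le Cn$ with probability at least $1-1/N$.

Choose $\rho<1$ with $(\rho^{-2}-1)C(\Lambda+1)\le\sigma^2$. On the event above, the values $\tilde f(x_i)/\rho$ equal $f(x_i)$ plus Gaussian noise of covariance $(\rho^{-2}-1)\Phi\Phi^\top/N\preceq\sigma^2\mathrm{Id}$. Adding independent Gaussian noise reproduces the law of the labels exactly.

Define a rule that, given $\tilde f$, draws the inputs, simulates the labels in this way, and runs the algorithm. Off the event, it returns the empty network. The rule is isotropic, because rotating the inputs leaves $\Phi\Phi^\top$ unchanged. Apply Theorem 1. ∎

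### A.6 Weak–strong inequivalence

**Proof of Theorem 2.** Put $L^*(f)=\inf_{A\in\mathcal N}L_f(A)$. This function is $1$-Lipschitz and rotation-invariant.

Fix a sequence in $\mathcal N$ whose outputs are dense among the outputs of $\mathcal N$. Let $A_0(f)$ be its first member with loss at most $L^*(f)+\delta/2$. For Haar-distributed $U\in O(d)$, the rule $A(f)=UA_0(U^{-1}f)$ is isotropic and has the same guarantee.

By Gaussian concentration, $\|f\|\le2$ except with probability $e^{-d/2}$. In that case $\mathbb E[\|\tilde f-f\|^2\mid f]\le6(1-\rho)$, so $\|\tilde f-f\|\le\delta/4$ with conditional probability at least $1/2$. When this happens,

$$L_f(A(\tilde f))\le L^*(\tilde f)+\tfrac{3\delta}4\le L^*(f)+\delta .$$

For $f$ in the good event of Theorem 1 and any $B$, the network $A(\tilde f)$ is also $\theta$-unaligned with $B$ with conditional probability greater than $1/2$. Some outcome has both properties. ∎

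**Lemma 4 (Ridge decomposition).** *For $k\ge2$, every $h\in H_k$ is a sum of at most $2^kd^{k-1}$ terms $\beta_i\langle v_i,x\rangle^k$, with unit vectors $v_i$ and $\sum_i\beta_i^2\le C\|h\|^2$.*

*Proof.* Write $h(x)=\langle\Theta,x^{\otimes k}\rangle$ with $\Theta$ traceless and symmetric. Then

$$\|h\|^2=\frac{k!\,d^k}{d(d+2)\cdots(d+2k-2)}\,\|\Theta\|^2\ge\|\Theta\|^2 .$$

For each value of the first $k-2$ indices of $\Theta$, diagonalize the remaining symmetric matrix. This writes $h$ as a combination of $d^{k-1}$ products of $k$ unit linear forms, with squared coefficients summing to $\|\Theta\|^2$. To each product apply

$$t_1\cdots t_k=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\Big(\sum_i\sigma_it_i\Big)^k.$$

The resulting linear forms have coefficient vectors of norm at most $k$. ∎

**Proof of Theorem 3.**

*Upper bound in (i).* For even $k$,

$$t^k=k(k-1)\int_0^\infty b^{k-2}\big[(t-b)_++(-t-b)_+\big]\,db .$$

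Draw $b$ from the standard exponential law, and draw a uniform sign. The single ReLU unit $2k(k-1)b^{k-2}e^b(\pm t-b)_+$ is then an unbiased estimate of $t^k$. For $t=\langle v,x\rangle$ with $v$ a unit vector, its second moment is at most $C\,\mathbb E[|t|^{2k-1}e^{|t|}]\le C$, since $t$ is subgaussian uniformly in $d$.

Replace each power in Lemma 4 by the average of $\nu$ such estimates, all independent. The mean squared error is at most $C\|f\|^2/\nu$. So $\nu=\lceil C\varepsilon^{-2}\rceil$ gives a network of loss at most $\varepsilon/2$. A ReLU unit is a uniform limit of rescaled softplus units, so the same width suffices for softplus.

*Lower bound in (i).* We count sign patterns, following Maiorov (1999). The projection of $\varphi(\langle w,x\rangle+b)$ onto $H_k$ is invariant under rotations fixing $w$. It is therefore a multiple of the projection of $\langle w,x\rangle^k$. The projected outputs of width-$m$ networks thus lie in the image of a polynomial map $\mathbb R^p\to\mathbb R^N$ of degree $k+1$, with $p=m(d+1)$.

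For $p\le N$, such a map attains at most $(CN/p)^p$ sign vectors (Pollack and Roy, 1993). If $m\le c_kd^{k-1}$ with $c_k$ small, its image is covered by $e^{N/100}$ closed orthants.

The squared distance from $f$ to a fixed orthant is the average of $N$ independent copies of $\xi_+^2$, with $\xi$ standard normal. This nonnegative variable has mean $1/2$ and second moment $3/2$, so the average is at most $1/4$ with probability at most $e^{-N/48}$. A union bound shows that, with probability tending to one, no such network has loss at most $1/2$.

*Part (ii).* By (i), the nonincreasing function $\log m(\cdot)$ drops by at most a constant $\Lambda=\Lambda(k,\eta)$ on $[\eta/4,1/2]$. For $\delta\le\eta/4$ it follows that

$$\int_{\eta/2}^{1/2}\log\frac{m(\varepsilon-\delta)}{m(\varepsilon)}\,d\varepsilon\le\delta\Lambda .$$

Fix such a $\delta$ with $\delta\Lambda\le\frac\eta2\log(1+\eta)$. Outside a set of measure at most $\eta$, we then have $\varepsilon\ge\eta/2$ and $m(\varepsilon-\delta)\le(1+\eta)m(\varepsilon)$.

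For $d\le m\le d^k$, let $\mathcal N_m$ consist of the width-$m$ networks whose matrix $W$ has rank $d$ and no zero row. List their preactivations as units. This class is closed under rotations and dense among width-$m$ networks. By a union bound, Theorem 2 holds for all these classes at once.

Take $m=m(\varepsilon-\delta)$, so that the optimal loss is at most $\varepsilon-\delta$. Apply Theorem 2 repeatedly, each time letting $B$ list all units found so far. This gives at least $\lfloor e^{d^c}/d^k\rfloor\ge e^{d^{c/2}}$ pairwise $\theta$-unaligned networks of loss at most $\varepsilon$.

The task is even, so $\Pi$ annihilates their units, and all cross-correlations are at most $\theta$ in absolute value. Any two injective affine maps $\mathbb R^d\to\mathbb R^m$ differ by an invertible affine map of $\mathbb R^m$, which gives $E$. The output bound is the triangle inequality. ∎

### A.7 Reversal

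We have $\langle\psi_u,\psi_w\rangle=\gamma(\langle u,w\rangle)$, where

$$\gamma(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^k$$

and $\xi$ is a coordinate of a uniform point of $S^{d-2}$. Hence $|\gamma(t)|\le\min\{1,(t^2+C/d)^{k/2}\}$ on $[-1,1]$. Markov's polynomial inequality gives $|\gamma'|\le k^2$ there. Also $\mathbb E_u\gamma(\langle u,w\rangle)^2=1/N$, so $\|f_M\|^2$ has mean one and variance at most $2/N$.

Project the decomposition of Lemma 4 onto $H_k$ and apply Cauchy–Schwarz. This shows that every $h\in H_k$ is computed exactly by a student with

$$\text{cost}\le Cd^{(k-1)/2}\|h\|.\tag{4}$$

All random estimates below hold with probability tending to one.

**Proof of Theorem 4(i).** Put $t_i=\langle u_i,w\rangle$ and $\mu(w)=\max_i|t_i|$. We claim that, uniformly over unit vectors $w$,

$$\Big|\sum_is_i\gamma(t_i)\Big|\le\mu(w)+o(1).\tag{5}$$

Let $J=\lceil d/\log^2d\rceil$. A $d\times J$ Gaussian matrix has norm above $\sqrt d+\sqrt J+a$ with probability at most $e^{-a^2/2}$. Take $a=\sqrt d/(\log d)^{1/4}$, apply a union bound over index sets, and normalize the columns. This gives $\sum_{i\in I}t_i^2\le1+o(1)$ for all $w$ and all $|I|\le J$. In particular, fewer than $J$ indices have $|t_i|>t_0:=\sqrt{2/J}$.

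Let $\bar\gamma(t)$ be $\gamma$ evaluated at $t$ clipped to $[-t_0,t_0]$. Then $|\bar\gamma|\le Ct_0^k$. Hoeffding's inequality over the signs, on a $d^{-k}$-net of the sphere, gives

$$\sup_w\Big|\sum_is_i\bar\gamma(t_i)\Big|\le Ct_0^k\sqrt{Md\log d}+k^2Md^{-k}=o(1).$$

The indices with $|t_i|>t_0$ change this sum by at most

$$CJt_0^k+(1+o(1))\sum_{|t_i|>t_0}|t_i|^k\le\mu(w)^{k-2}+o(1).$$

This proves (5).

A solution $y$ has $\langle y,f_M\rangle\ge\|f_M\|^2-\varepsilon\|f_M\|=1-\varepsilon-o(1)$. By (5),

$$\sum_j|v_j|\big(\mu(w_j)+o(1)\big)\ge(1-\varepsilon-o(1))\sqrt M .$$

The rescaled teacher $(1-\varepsilon/\|f_M\|)f_M$ is a solution of cost $(1-\varepsilon+o(1))\sqrt M$. These two facts give the formula for $\mathcal E(\varepsilon)$.

If the cost is at most $(1+\eta)\mathcal E(\varepsilon)$, the same display shows that the cost-weighted mean of $1-\mu(w_j)$ is at most $\eta+o(1)$. Markov's inequality completes the proof. ∎

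**Proof of Theorem 4(ii).**

*Step 1: the task is nearly Gaussian.* We adapt the Stein-kernel argument of Mikulincer (2020). Suppose that a centered random vector $X$ and a random matrix $\tau$ satisfy $\mathbb E\langle X,\phi(X)\rangle=\mathbb E\langle\tau,\nabla\phi(X)\rangle$ for all smooth vector fields $\phi$. Then $X$ can be coupled to a standard Gaussian vector with mean squared distance at most $\mathbb E\|\tau-\mathrm{Id}\|_F^2$ (Ledoux et al., 2015, Proposition 3.1).

Let $Y(u)\in\mathbb R^N$ be the coordinates of $\sqrt N\psi_u$. By the addition theorem, these are orthonormal spherical harmonics in $u$, with Laplace eigenvalue $\lambda=k(k+d-2)$. Integration by parts on the sphere shows that $\tau(u)=\nabla Y\nabla Y^\top/\lambda$ satisfies the identity above for $\pm Y(u)$, and that $\mathbb E\tau=\mathrm{Id}$.

By symmetry, $\nabla Y^\top\nabla Y$ is $N\lambda/(d-1)$ times the identity of the tangent space. So $\|\tau\|_F^2=N^2/(d-1)$. The average of the independent matrices $\tau(u_i)$ satisfies the identity for $\sqrt Nf_M$. Hence $f_M$ can be coupled to a pure Gaussian task $f$ with

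$$\mathbb E\|f_M-f\|^2\le\frac N{(d-1)M}\longrightarrow0 .$$

*Step 2: hardness.* The bound on $\gamma'$ gives $\|\psi_w-\psi_{w'}\|\le k|w-w'|$. By the Sudakov–Fernique inequality and Gaussian concentration, $\sup_w|\langle f,\psi_w\rangle|\le2k\sqrt{d/N}$. A solution $y$ for $f_M$ has $\langle y,f\rangle\ge1-\varepsilon-o(1)$, so its cost is $\Omega(d^{(k-1)/2})$. The matching upper bound is (4).

Let $0<3\delta<\varepsilon$. Adding $3\delta/\varepsilon$ times the residual to a solution shows, by (4), that

$$\mathcal E(\varepsilon-3\delta)\le\mathcal E(\varepsilon)+3C\delta\,d^{(k-1)/2}.$$

So we can fix $\delta$ such that the integer $b_*=\lfloor\mathcal E(\varepsilon-3\delta)\rfloor+1$ is at most $(1+\eta)\mathcal E(\varepsilon)$.

*Step 3: unaligned solutions.* For positive integers $b\le d^k$, let $\mathcal N_b$ be the students of cost at most $b$ and width at most $N+1$, with units $\langle w_j,x\rangle$. By Carathéodory's theorem, the width limit excludes no output. Theorem 2 holds for $f$ and all these classes at once.

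Since $\|f-f_M\|\le\delta$, the optimal loss of $\mathcal N_{b_*}$ on $f$ is at most $\varepsilon-2\delta$. Given a list of directions, Theorem 2 supplies a member of $\mathcal N_{b_*}$ that is $\theta$-unaligned with the list and has loss at most $\varepsilon-\delta$ on $f$. Its loss on $f_M$ is at most $\varepsilon$. Since $f$ is even, $|\langle w_j,u\rangle|\le\theta$ for every unit $j$ and every listed direction $u$. ∎
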